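# The Myerson–Satterthwaite Theorem for Groups: Exact Efficiency and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Two individuals with private, overlapping valuations cannot trade efficiently without a subsidy. Xu, Zhang and Conitzer showed that this obstacle can sometimes be avoided approximately when each party is a group of $n$ members who share one allocation and one payment. We determine when large groups avoid it exactly. Valuations are independent and lie in $[0,1]$. We require Bayesian incentive compatibility for each member and, at every profile, budget balance and nonnegative total utility for each group.

If expected value exceeds expected cost by $\delta>0$, exact efficiency is attainable once $n\ge(300+3\ln(1/\delta))/\delta^2$. If the priors are atomless with equal means, the best mechanism obtains a limiting fraction of the first best strictly between $0$ and $1$, which we identify. For uniform priors this fraction is $3/4$, below the $27/32$ available to two individuals. If expected value is below expected cost and the priors have full support, the fraction is exponentially small.

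Near atomless priors with equal means, exact efficiency appears at the sharp threshold $\delta=\sigma\sqrt{\ln n/n}$, where $\sigma^2$ is the sum of the two variances. Finally, for a public project shared by many groups with i.i.d. values, we find the constant group size above which the Mailath–Postlewaite impossibility gives way to exact efficiency.

## 1 Introduction

A seller owns an item that a buyer may want, and each knows only their own valuation. Myerson and Satterthwaite (1983) proved that, for independent valuations with continuous positive densities on overlapping intervals, four requirements are incompatible:

- *Bayesian incentive compatibility*: honesty is a best response to honesty.
- *Individual rationality*: neither party loses by taking part.
- *Weak budget balance*: no outside money is needed.
- *Efficiency*: the item changes hands exactly when this raises welfare.

Many trades take place between groups. Suppose one town buys a reservoir from another. Every resident of the first town gains access and pays the same extra tax, while every resident of the second loses access and receives the same rebate. Each resident can lie, but only a town as a whole can walk away. Xu, Zhang and Conitzer (2024) introduced this model and suggested that having many members on each side might be a way around the impossibility.

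Their results leave the exact question open. Their mechanism ignores all reports and forces a trade when the buyers' expected value exceeds the sellers' expected cost. It is therefore inefficient on some profiles and leaves a group worse off on others, although such profiles become rare. Their negative results concern dominant strategies, so they do not apply to the Bayesian mechanisms that Myerson and Satterthwaite rule out.

This paper asks whether groups can meet all four requirements with no error, and how much must be lost when they cannot. We impose individual rationality and budget balance at *every* profile, with individual rationality applied to each group's total utility as in Xu et al. We call a Bayesian incentive compatible mechanism with these two properties *feasible*.

### 1.1 Our Results

Let $\delta$ be the expected value of a buyer minus the expected cost of a seller. Our main result is a trichotomy.

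When $\delta>0$, large groups escape the impossibility completely. For arbitrary independent priors on $[0,1]$ and all $n\ge(300+3\ln(1/\delta))/\delta^2$, there is a deterministic feasible mechanism that trades exactly when it should and whose payments balance exactly (Theorem 4.1).

When $\delta=0$ and the priors are atomless, a constant fraction of the gains from trade is lost. We identify the limit of the best achievable fraction as the value of a linear program over six Gaussian variables (Theorem 4.2). It is at most $\rho^2$, the share of the variance of the surplus that is explained by a yes/no vote at the mean price. Equality holds when the two sides mirror each other and $\rho^2\ge3/5$. For uniform priors the limit is $3/4$, whereas two individuals achieve $27/32$. So in the textbook example, large groups trade *less* efficiently than individuals.

When $\delta<0$ and the priors have full support, the best achievable fraction is exponentially small in $n$ (Theorem 4.3).

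We also locate the transition. For priors converging to atomless priors with equal means and total variance $\sigma^2$, exact efficiency is possible for large $n$ if $\delta\ge(1+\varepsilon)\sigma\sqrt{\ln n/n}$. It is impossible if $0\le\delta\le(1-\varepsilon)\sigma\sqrt{\ln n/n}$ (Theorem 4.4).

Technically, all four results measure how much incentive a single shared price can carry. Participation confines the price to the interval between the average cost and the average value. Inside an interval of width $\delta$, the price can give all $2n$ members arbitrary incentives of size about $\delta/\sqrt n$ at once (Lemma 4.2). Conversely, when the price has little room to move, a mechanism can make almost no use of anything beyond yes/no votes (Lemma 4.1).

Finally, we consider a public project with i.i.d. net values, shared by many groups of fixed size $m$. Suppose net values have mean $\delta>0$ and minimum $a<0$. Exact efficiency is possible in large economies if $m>1+|a|/\delta$, while the project is almost never built if $m<1+|a|/\delta$ (Theorem 5.1).

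## 2 Related Work

**Bilateral trade.** For one buyer and one seller with uniform priors, the second-best mechanism of Myerson and Satterthwaite (1983) obtains $27/32$ of the first best. It is implemented, with ex post participation and budget balance, by the linear equilibrium of Chatterjee and Samuelson (1983). Under interim participation, Deng et al. (2022) showed that a constant fraction is always attainable, and Liu et al. (2026) showed that one half is.

Efficiency can be restored by requiring only ex ante participation (Arrow 1979; d'Aspremont and Gérard-Varet 1979), or by dividing the initial ownership (Cramton, Gibbons and Klemperer 1987). We use the expected externality payments of the first two papers. The difficulty here is to fit them into one price that respects ex post participation.

**Trade with groups.** Our model is that of Xu et al. (2024), with Bayesian incentives in place of dominant strategies. They characterize deterministic and twice continuously differentiable dominant-strategy mechanisms, and they raise relaxed incentive compatibility as a direction for further work.

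Haghpanah, Kuvalekar and Lipnowski (2024) study a buyer who faces sellers sharing one transfer. They show that a shared transfer can supply each member's interim incentives, and they impose interim participation on each individual. Kominers and Weyl (2010) protect the collective property rights of a group of sellers and obtain asymptotic efficiency using personalized taxes.

**Large collective decisions.** When each individual may refuse to participate, public projects fail in large economies (Rob 1989; Mailath and Postlewaite 1990). The reason is that most agents have little influence (see also Al-Najjar and Smorodinsky 2000), a principle we also use.

Closest in method to Theorem 4.2 is the work of Best et al. (2025) on aggregating information from many biased senders without transfers. They also solve a limit problem, and their optimum also punishes excessive agreement. The product in Lemma 4.2 is an imaginary Riesz product, a classical device (Salem and Zygmund 1947).

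## 3 Preliminaries

There are $n$ buyers with values $v_i\sim F$ and $n$ sellers with costs $c_j\sim G$, all independent and in $[0,1]$. Let $\mu_F,\mu_G$ be the means and $\delta=\mu_F-\mu_G$. Write $\bar v,\bar c$ for the realized averages and $S=n(\bar v-\bar c)$ for the surplus.

A mechanism consists of Borel functions $x\in[0,1]$, $p$ and $r$ of the reports. Buyer $i$ has utility $v_ix-p$, and seller $j$ has utility $r-c_jx$. The mechanism is **feasible** if it is Bayesian incentive compatible (BIC) and, at every profile,
$$x\bar c\le r\le p\le x\bar v .$$
The outer inequalities are individual rationality for the two groups, and the middle one is weak budget balance. The mechanism is strongly budget balanced (SBB) if $p=r$.

The gains from trade are $\mathrm{GFT}=\mathbf E[xS]$, and the first best is $\mathrm{FB}_n=\mathbf E[\max(S,0)]$. The second best $\mathrm{SB}_n$ is the supremum of GFT over feasible mechanisms. A mechanism is **efficient** if $\mathrm{GFT}=\mathrm{FB}_n$.

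It is convenient to treat both sides alike. Fix any reference price $\tau\in[0,1]$. Buyers form group 1, with net types $t=v-\tau$ and net payment $q_1=p-\tau x$. Sellers form group 2, with $t=\tau-c$ and $q_2=\tau x-r$. A member of group $k$ then has utility $tx-q_k$. If $T_k=\sum_i t_{k,i}$, then $S=T_1+T_2$, and the pointwise constraints become
$$q_k\le xT_k/n,\qquad q_1+q_2\ge0. \tag{1}$$
These imply
$$x=0\text{ when }S<0,\qquad |q_k|\le x\,(|T_1|+|T_2|)/n. \tag{2}$$

For a given member of group $k$, let $X(t)$ and $Q(t)$ be the expectations of $x$ and $q_k$ when she reports $t$. BIC says precisely that, for all $s<t$,
$$s\,(X(t)-X(s))\le Q(t)-Q(s)\le t\,(X(t)-X(s)). \tag{3}$$
In particular, $X$ is nondecreasing. Adding constants to $X$ and $Q$ does not affect (3).

We sometimes index all agents by $l$, and we write $S_{-l}=S-t_l$ and $\operatorname{osc}f=\sup f-\inf f$. For the rule $x=\mathbf 1[S\ge0]$, define the expected externality
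$$\Gamma_l(t)=-\mathbf E\big[S_{-l}\,\mathbf 1[t+S_{-l}\ge0]\big].$$
Suppose agent $l$ has $Q=\Gamma_l+\text{const}$. If her type is $t$ and she reports $s$, she gets $\mathbf E[(t+S_{-l})\mathbf 1[s+S_{-l}\ge0]]$ plus a constant, so honesty is optimal. Her report changes $x$ only if $|S_{-l}|\le1$. Therefore
$$\operatorname{osc}\Gamma_l\le\Pr[|S_{-l}|\le1]\le\beta,\qquad\text{where }\beta:=\Pr[|S|\le2]. \tag{4}$$

We use the Berry–Esseen theorem in the following form. Consider a sum of independent variables, each confined to an interval of length $1$, with total variance $s^2$. Its probability of lying in any given interval differs from the Gaussian approximation by $O(1/s)$.

## 4 Bayesian Mechanisms for Two Groups

We start with the restriction that drives all the negative results in this section. We then treat the three signs of $\delta$, and finally the transition. Proofs are in Appendix A.

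### 4.1 A Consequence of Incentive Compatibility

Members who are clearly on the same side of the reference price all want the same decision. Only payments can stop them from exaggerating. The next lemma bounds how strongly the decision can respond to differences among them.

**Lemma 4.1.** *Fix a group $k$ and $\eta>0$. Let $I$ be $\{t>\eta\}$ or $\{t<-\eta\}$, and assume it has positive probability. Put*
$$w_I(t)=(t-\mathbf E[t'\mid t'\in I])\,\mathbf 1[t\in I],\qquad W_I=\sum_i w_I(t_{k,i}),$$
*where $t'$ is a type drawn from the prior of group $k$. Every feasible mechanism satisfies*
$$0\le\mathbf E[xW_I]\le|\mathbf E[q_kW_I]|/\eta .$$

### 4.2 When Expected Value Exceeds Expected Cost: An Exactly Efficient Mechanism

Take $\tau=0$. Trading at the midpoint price whenever $S\ge0$ meets every requirement except BIC. We repair the incentives by adjusting the price on profiles with a large surplus, using the following lemma.

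**Lemma 4.2.** *Suppose $\delta\sqrt n\ge16$. For each agent $l$, let $a_l$ be a Borel function with $\operatorname{osc}a_l\le\alpha$. There is a function $\psi$ of the profile such that $|\psi|\le5\alpha\sqrt n$, $\psi=0$ when $S\le n\delta/2$, and*
$$\mathbf E[\psi\mid t_l=t]=a_l(t)+\mathrm{const}\qquad\text{for all }l,t .$$

Simply adding up the $a_l$ could move the price by order $\alpha n$. The saving of $\sqrt n$ is what makes our threshold sharp.

> **Algorithm 1: Corrected-Midpoint Mechanism**
>
> 1. Set $x=\mathbf 1[S\ge0]$ and $p^0=x(\bar v+\bar c)/2$.
> 2. Let $a_l(t)=\pm\Gamma_l(t)-\mathbf E[p^0\mid t_l=t]$, with sign $+$ for buyers and $-$ for sellers.
> 3. Take $\psi$ from Lemma 4.2, and set $p=r=p^0+\psi$.

**Theorem 4.1.** *If $\delta\sqrt n\ge16+40n\beta$, then Algorithm 1 is feasible, SBB and efficient. The condition holds whenever $\delta>0$ and*
$$n\ge\frac{300+3\ln(1/\delta)}{\delta^2}.$$
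*Both statements remain true for independent, non-identical priors on $[0,1]$, with $\delta=\mathbf E[S]/n$.*

Bayesian incentives matter here. Xu et al. show that a deterministic dominant-strategy SBB mechanism is a vote at a fixed price. Exact participation then requires a unanimous vote, because all supporters might be indifferent.

### 4.3 When Expected Value Equals Expected Cost: The Second Best

Let $F$ and $G$ be atomless with common mean $\mu$, and take $\tau=\mu$. We split a net type $t$ of group $k$ into a vote and an intensity. With $t'$ drawn from the prior of group $k$, define
$$\phi_{k,0}(t)=\begin{cases}\mathbf E[t'\mid t'\ge0]&t\ge0,\\ \mathbf E[t'\mid t'<0]&t<0,\end{cases}$$
$$\phi_{k,+}(t)=(t-\phi_{k,0}(t))\mathbf 1[t\ge0],\qquad \phi_{k,-}(t)=(t-\phi_{k,0}(t))\mathbf 1[t<0].$$
These three functions sum to $t$. They are centered and uncorrelated, and their variances $\sigma_{k,s}^2$ are positive. Put
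$$\sigma^2=\sum_{k,s}\sigma_{k,s}^2=\operatorname{Var}v+\operatorname{Var}c,\qquad \rho^2=\frac{\sigma_{1,0}^2+\sigma_{2,0}^2}{\sigma^2}.$$

Let $Z=(Z_{k,s})$ consist of six independent centered Gaussians with these variances, and let $U_k=\sum_sZ_{k,s}$. Let $\mathrm{OPT}$ be the value of the following program over Borel functions $x,q_1,q_2$ of $Z$, with constraints imposed for $k=1,2$:
$$\begin{aligned}\sup\quad&\mathbf E[x(U_1+U_2)]\\ \text{s.t.}\quad&0\le x\le1,\quad q_k\le xU_k,\quad q_1+q_2\ge0,\\ &\mathbf E[xZ_{k,+}]=\mathbf E[xZ_{k,-}]=0,\quad \mathbf E[xZ_{k,0}]\ge0,\\ &\mathbf E[q_kZ_{k,+}]\ge0\ge\mathbf E[q_kZ_{k,-}].\end{aligned}\tag{P}$$
The equalities say that intensities have no average effect on the decision. The last line says that a more extreme report must not lower the expected net payment of one's group.

**Theorem 4.2.** *Let $F,G$ be atomless with the same mean $\mu$. Then*
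$$\lim_{n\to\infty}\frac{\mathrm{SB}_n}{\mathrm{FB}_n}=\gamma:=\frac{\sqrt{2\pi}}{\sigma}\,\mathrm{OPT},\qquad 0<\gamma\le\rho^2<1 .$$
*If $v-\mu$ and $\mu-c$ have the same distribution and $\rho^2\ge3/5$, then $\gamma=\rho^2$, and SBB mechanisms attain this limit. In particular, $\gamma=3/4$ for uniform priors.*

In the closed-form case, the optimal limit rule has a simple description. *It trades when the reported surplus is positive but at most twice the surplus predicted by the votes alone.* The whole surplus goes to the side whose dissenters are more moderate. Refusing trades that look too good is what deters exaggeration.

### 4.4 When Expected Value Is Below Expected Cost: An Exponential Loss

**Theorem 4.3.** *Let $F,G$ have support $[0,1]$ and $\mu_F<\mu_G$. Then $\mathrm{SB}_n/\mathrm{FB}_n=e^{-\Theta(n)}$.*

Theorems 4.1–4.3 together settle the exact question for large groups.

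**Corollary 4.1.** *Let $F,G$ be atomless with support $[0,1]$. For all sufficiently large $n$, an efficient feasible mechanism exists if and only if $\mu_F>\mu_G$.*

### 4.5 The Threshold for Exact Efficiency

We now let the priors depend on $n$, so that their means approach each other.

**Theorem 4.4.** *Let $F_n\to F$ and $G_n\to G$ weakly, where $F,G$ are atomless with the same mean and their variances sum to $\sigma^2$. Let $\delta_n=\mu_{F_n}-\mu_{G_n}$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\delta_n\ge(1+\varepsilon)\sigma\sqrt{\ln n/n}$, then Algorithm 1 is feasible and efficient for all large $n$.*

*(b) If $0\le\delta_n\le(1-\varepsilon)\sigma\sqrt{\ln n/n}$, then for all large $n$ no feasible mechanism is efficient.*

## 5 Bayesian Mechanisms for Many Groups

Consider a public project shared by $K$ groups, each with $m$ members. An agent's type is her value minus an equal share of the cost. Types are i.i.d. in $[a,a+1]$, where $a<0$ is the minimum of the support, and their mean is $\delta>0$.

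Each member of group $k$ makes a net payment $q_k$. As before, $T_k$ is the group's total type and $S=\sum_kT_k$. A mechanism is feasible if it is BIC and, at every profile, $mq_k\le xT_k$ for all $k$ and $\sum_kq_k\ge0$. It is SBB if the last inequality is always an equality.

**Theorem 5.1.** *Fix the type distribution and $m$, and let $K\to\infty$.*

*(a) If $(m-1)\delta+a>0$, an efficient, feasible, SBB mechanism exists for all large $K$.*

*(b) If $(m-1)\delta+a<0$, every feasible mechanism has $\mathbf E[x]=O(K^{-1/2})$, although building is efficient with probability tending to $1$.*

The criterion asks whether a group known to contain one member of the lowest type still expects to benefit. For $m=1$, part (b) is the conclusion of Mailath and Postlewaite (1990), under ex post participation. Part (a) shows that groups of constant size reverse it. For example, with values uniform on $[0,1]$, pairs suffice whenever the cost per person is below $1/4$. The proof is in Appendix B.

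## 6 Discussions

For atomless priors of full support, large groups escape the Myerson–Satterthwaite theorem exactly when trade is beneficial in expectation. When it is not, size can make matters worse.

Our mechanisms use the priors, and they make honesty an equilibrium against individual deviations. They are not designed to resist collusion. We have not determined the constant in the exponent of Theorem 4.3, a closed form for $\gamma$ for all priors, or the boundary case of Theorem 5.1. It would also be interesting to allow correlation within a group, so that its average value stays uncertain as it grows.

## A Missing Proofs in Section 4

Throughout, "const" denotes a quantity that does not depend on the report $t$ under consideration.

### A.1 Proof of Lemma 4.1

Let $t,t'$ be independent types of group $k$. For any bounded $f$,
$$\mathbf E[f(t)w_I(t)]=\frac{\mathbf E\big[(f(t)-f(t'))(t-t')\,\mathbf 1[t,t'\in I]\big]}{2\Pr[t\in I]}.$$
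By (3), for $s<t$ in $I$,
$$0\le X(t)-X(s)\le\pm(Q(t)-Q(s))/\eta,$$
with sign $+$ if $I=\{t>\eta\}$ and $-$ otherwise. Hence $0\le\mathbf E[Xw_I]\le\pm\mathbf E[Qw_I]/\eta$. Summing over the members of group $k$ gives the lemma. ∎

### A.2 Proof of Lemma 4.2

We may assume $\alpha>0$. Center each $a_l$, so that $\mathbf E a_l=0$ and $|a_l|\le\alpha$. With $\mathrm i=\sqrt{-1}$, define
$$R=\alpha\sqrt{2n}\;\operatorname{Im}\prod_{l=1}^{2n}\Big(1+\frac{\mathrm i\,a_l(t_l)}{\alpha\sqrt{2n}}\Big).$$
By independence, $\mathbf E[R\mid t_l=t]=a_l(t)$. Every subproduct has modulus at most $(1+\frac1{2n})^n\le\sqrt e$. Thus $|R|\le\alpha\sqrt{2en}$, and changing one report changes $R$ by at most $\alpha\sqrt e$.

Let $\chi$ be the function of $S$ that is $0$ below $n\delta/2$, is $1$ above $3n\delta/4$, and is linear in between. Changing report $l$ changes $(1-\chi)R$ by at most
$$\alpha\sqrt e+\alpha\sqrt{2en}\cdot\frac4{n\delta}\le3\alpha .$$
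It does not change $(1-\chi)R$ at all unless $S_{-l}<3n\delta/4+1$.

The variable $S_{-l}$ has mean at least $n\delta-1$ and variance at most $n/2$. Also $n\delta/4-2\ge2\sqrt n$. By Chebyshev's inequality, the event $S_{-l}<3n\delta/4+1$ has probability at most $1/8$. So the residuals
$$a_l(t)-\mathbf E[\chi R\mid t_l=t]=\mathbf E[(1-\chi)R\mid t_l=t]$$
have oscillation at most $\alpha/2$.

Repeat the construction on the residuals with bound $\alpha/2$, and continue in this way. Let $\psi$ be the sum of the resulting functions $\chi R$. The series converges uniformly, and $|\psi|\le2\alpha\sqrt{2en}\le5\alpha\sqrt n$. The residuals tend to zero in oscillation, so $\psi$ has the required conditional expectations. ∎

### A.3 Proof of Theorem 4.1

If changing report $l$ leaves $x$ unchanged, it changes $p^0$ by at most $1/(2n)$. Otherwise $|S_{-l}|\le1$, and $p^0$ changes by at most $1$. With (4), this gives
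$$\operatorname{osc}a_l\le\alpha:=2\beta+\frac1{2n}.$$
By Lemma 4.2 and the hypothesis,
$$|\psi|\le5\alpha\sqrt n=\frac{40n\beta+10}{4\sqrt n}\le\frac\delta4 .$$

Where $\psi\ne0$, we have $x=1$ and $\bar v-p^0=p^0-\bar c=S/(2n)\ge\delta/4$. Therefore $x\bar c\le p=r\le x\bar v$ at every profile. Since $q_1=p$ and $q_2=-r$, every agent has $Q=\Gamma_l+\text{const}$, so the mechanism is BIC. It is efficient by construction.

Now suppose $y:=n\delta^2\ge300+3\ln(1/\delta)$. Hoeffding's inequality gives $\beta\le e^{-(n\delta-2)^2/n}\le e^{4-y}$. Since $e^{-2y/3}\le\delta^2$,
$$40n\beta\le40e^4\,y\,e^{-y/3}<1 .$$
Meanwhile $\delta\sqrt n=\sqrt y>17$, so the hypothesis holds. Neither this proof nor that of Lemma 4.2 used identical distributions. ∎

### A.4 Proof of Theorem 4.2

The central limit theorem gives $\mathrm{FB}_n/\sqrt n\to\sigma/\sqrt{2\pi}$. We show that $\mathrm{SB}_n/\sqrt n\to\mathrm{OPT}$, and then evaluate the program.

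**Step 1: The upper bound.** Take any sequence of feasible mechanisms, and put
$$Z^n_{k,s}=n^{-1/2}\sum_i\phi_{k,s}(t_{k,i}),\qquad \tilde q_k=\sqrt n\,q_k .$$
By (1), $(x,\tilde q_1,\tilde q_2)$ satisfies the pointwise constraints of (P) at $Z^n$.

By (3), each $X$ is nondecreasing. Each $Q$ is nondecreasing on $t\ge0$ and nonincreasing on $t<0$. Hence
$$\mathbf E[xZ^n_{k,0}]\ge0,\qquad\mathbf E[\tilde q_kZ^n_{k,+}]\ge0\ge\mathbf E[\tilde q_kZ^n_{k,-}].$$

By (2), $\|q_k\|_2\le n^{-1/2}$. Also $\|W_I\|_2\le\sqrt n$. Lemma 4.1 with $I=\{t>\eta\}$ therefore gives
$$|\mathbf E[xZ^n_{k,+}]|\le\frac1{\eta\sqrt n}+\|\phi_{k,+}-w_I\|_2 .$$
The last term vanishes as $\eta\to0$, because the prior has no atom at $0$. Thus $\mathbf E[xZ^n_{k,+}]\to0$. The same argument gives $\mathbf E[xZ^n_{k,-}]\to0$.

The vectors $(Z^n,x,\tilde q_1,\tilde q_2)$ have bounded fourth moments, by (2). So every subsequence has a further subsequence that converges in law, together with all first and second moments. The limit of $Z^n$ is $Z$. Replace the other three limit variables by their conditional expectations given $Z$, and set them to zero on a null set if necessary. This gives a solution of (P) whose objective is the limit of $\mathrm{GFT}/\sqrt n$. Hence $\limsup\mathrm{SB}_n/\sqrt n\le\mathrm{OPT}$.

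**Step 2: Two lemmas.** For the construction, we split the types of group $k$ at a threshold $\theta_k=\theta_k(n)\to0$ instead of at $0$. Define $\phi^n_{k,s}$ and $Z^n$ using this split. The three functions still sum to $t$ and are centered and uncorrelated. Their variances converge to $\sigma^2_{k,s}$ because the priors are atomless.

**Lemma A.1.** *Let $Y^n=n^{-1/2}\sum_{k,i}\Phi^n_k(t_{k,i})$, where the $\Phi_k^n$ are centered, uniformly bounded and $\mathbb R^d$-valued. Suppose the covariance of $Y^n$ converges to that of a centered Gaussian $Y$. If $f$ is smooth with bounded first and second derivatives, then uniformly in $t$,*
$$\sqrt n\,\mathbf E[f(Y^n)\mid t_{k,i}=t]=\mathrm{const}+\mathbf E[\nabla f(Y)]\cdot\Phi^n_k(t)+o(1).$$

*Proof.* Let $Y'$ be $Y^n$ without this member's term. Taylor's theorem gives
$$f(Y^n)=f(Y')+n^{-1/2}\nabla f(Y')\cdot\Phi_k^n(t)+O(1/n).$$
By the central limit theorem, $\mathbf E\nabla f(Y')\to\mathbf E\nabla f(Y)$. ∎

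**Lemma A.2.** *Fix a nonempty open box $B\subset\mathbb R^6$. There is a constant $C$, depending only on $F,G,B$, such that the following holds for all large $n$. For any Borel $a_1,a_2$ of oscillation at most $\alpha$, there is a function $\psi$ that vanishes unless $Z^n\in B$, has $|\psi|\le C\alpha$, and satisfies*
$$\sqrt n\,\mathbf E[\psi\mid t_{k,i}=t]=a_k(t)+\mathrm{const}\qquad\text{for all }k,i,t .$$

*Proof.* It suffices to treat $\alpha=1$ and to allow a residual of oscillation $1/2$. We can then iterate as in Lemma 4.2.

Center $a_k$ and write $a_k=\sum_sb_{k,s}\phi^n_{k,s}+a_k^\perp$, where $a_k^\perp$ is uncorrelated with each $\phi^n_{k,s}$. The coefficients $b_{k,s}$ and the functions $a_k^\perp$ are bounded in terms of $F,G$. Let
$$L=n^{-1/2}\sum_{k,i}a_k^\perp(t_{k,i}),\qquad\varsigma^2=\operatorname{Var}L\le2 .$$

Gaussian integration by parts gives $\mathbf E[\partial_{k,s}h(Z)]=\mathbf E[h(Z)Z_{k,s}]/\sigma_{k,s}^2$. No nonzero linear function vanishes on $B$, so the map $h\mapsto\mathbf E\nabla h(Z)$ sends $C_c^\infty(B)$ onto $\mathbb R^6$. Fix $h_{k,s}\in C_c^\infty(B)$ that map to the coordinate vectors, and $h_0\in C_c^\infty(B)$ with $\mathbf Eh_0(Z)=1$. Put
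$$\psi=\sum_{k,s}b_{k,s}h_{k,s}(Z^n)+e^{\varsigma^2/2}h_0(Z^n)\sin L .$$
This function is bounded in terms of $F,G,B$, and it is symmetric within each group.

Consider any sequence of pairs $(a_1,a_2)$, and pass to a subsequence on which $b$ and $\varsigma$ converge. Then $(Z^n,L)$ tends to $(Z,L')$, where $L'\sim\mathcal N(0,\varsigma^2)$ is independent of $Z$. We have $\mathbf E\sin L'=0$ and $\mathbf E\cos L'=e^{-\varsigma^2/2}$. So the expected gradient of $\psi$ in these seven variables is $(b,1)$.

By Lemma A.1, the residual has oscillation $o(1)$. The sequence was arbitrary, so this estimate is uniform over $(a_1,a_2)$. ∎

**Step 3: A smooth solution with slack.** Let $h:\mathbb R^6\to[0,1]$ be smooth and even in each $z_{k,\pm}$. Choose it to be supported in $\{5\le z_{k,0}\le6,\ |z_{k,\pm}|\le1\}$ and equal to $1$ on an open box $B$. On its support, $3\le U_k\le8$. Put
$$x^\circ=\frac h2,\qquad q_1^\circ=-q_2^\circ=\frac h8\,(z_{1,+}-z_{1,-}-z_{2,+}+z_{2,-}).$$
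This triple satisfies the pointwise constraints of (P). By evenness it also satisfies the moment equalities, and all six moment inequalities hold strictly. Its objective is positive, so $\mathrm{OPT}>0$. On $B$ we have $x^\circ=1/2$ and $q^\circ_k\le x^\circ U_k-1$.

Fix $\varepsilon\in(0,1)$ and a solution of (P) with objective at least $\mathrm{OPT}-\varepsilon$. It vanishes on $\{U_1+U_2<0\}$. On $\{U_1+U_2>0\}$, write
$$q_k=xU_k-y_k(U_1+U_2).$$
The pointwise constraints then say that $(x,y_1,y_2)$ lies in the fixed convex set $\{y_k\ge0,\ y_1+y_2\le x\le1\}$, which contains $0$. Truncate $(x,y_1,y_2)$ to compact subsets of this half-space and mollify. This preserves the pointwise constraints and approximates all the moments in (P) arbitrarily well.

Mix such an approximation with $(x^\circ,q^\circ)$, using weights $1-\varepsilon$ and $\varepsilon$. For any $\zeta>0$, we obtain a smooth, compactly supported $(x,q_1,q_2)$ with these properties:

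- It satisfies the pointwise constraints and has objective at least $(1-\varepsilon)(\mathrm{OPT}-\varepsilon)-\zeta$.
- On $B$, we have $\varepsilon/2\le x\le1-\varepsilon/2$ and $q_k\le xU_k-\varepsilon$.
- The numbers $\xi_{k,s}=\mathbf E[xZ_{k,s}]/\sigma^2_{k,s}$ and $\kappa_{k,s}=\mathbf E[q_kZ_{k,s}]/\sigma_{k,s}^2$ satisfy
$$\xi_{k,0}>0,\qquad|\xi_{k,\pm}|\le\zeta,\qquad\kappa_{k,+}>0>\kappa_{k,-}.$$

Since $|q_k|\le|U_1|+|U_2|$, the $\kappa_{k,s}$ are bounded in terms of $F,G$. The constants in $O(\zeta)$ below depend only on $F,G,B$.

**Step 4: An exactly BIC mechanism.** Start from the allocation $x(Z^n)$ and the payments $q_k(Z^n)/\sqrt n$. These satisfy (1), because $\sum_sZ^n_{k,s}=T_k/\sqrt n$.

Fix a group and drop its index. Let $m_+=\mathbf E[t\mid t\ge0]$ and $m_-=\mathbf E[t\mid t<0]$. Define
$$J=m_+-m_-,\qquad D=\kappa_0J-\kappa_+m_++\kappa_-m_-,$$
and choose the group's threshold to be
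$$\theta=\frac{D}{\xi_0J\sqrt n}.$$
Let $\kappa(u)=\kappa_+$ for $u>0$ and $\kappa(u)=\kappa_-$ for $u<0$. By Lemma A.1 and Gaussian integration by parts, uniformly in $t$,
$$\sqrt n\,X(t)=\text{const}+\xi_0J\,\mathbf 1[t\ge\theta]+O(\zeta)+o(1),$$
$$n\,Q(t)=\text{const}+D\,\mathbf 1[t\ge\theta]+\int_0^t\kappa(u)\,du+o(1).$$

Now define target interim rules
$$X^*(t)=\frac{\xi_0J}{\sqrt n}\mathbf 1[t\ge\theta]+\frac1n\int_0^t\frac{\kappa(u)}u\,\mathbf 1[|u|>\zeta]\,du,$$
$$Q^*(t)=\frac Dn\mathbf 1[t\ge\theta]+\frac1n\int_0^t\kappa(u)\,\mathbf 1[|u|>\zeta]\,du .$$
Since $\kappa(u)/u>0$, the function $X^*$ is nondecreasing. Moreover $dQ^*(u)=u\,dX^*(u)$, and our choice of $\theta$ makes this hold at the jump as well. So $(X^*,Q^*)$ satisfies (3). Both $\sqrt n(X^*-X)$ and $n(Q^*-Q)$ have oscillation $O(\zeta)+o(1)$.

Apply Lemma A.2 twice. The choice $a_k=\sqrt n(X_k^*-X_k)$ gives a function $\psi$. The choice $a_1=n(Q_1^*-Q_1)$, $a_2=-n(Q_2^*-Q_2)$ gives a function $\psi'$. The final mechanism has allocation and payments
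$$x(Z^n)+\psi,\qquad\frac{q_1(Z^n)+\psi'}{\sqrt n},\qquad\frac{q_2(Z^n)-\psi'}{\sqrt n}.$$
Its interim rules equal $(X_k^*,Q_k^*)$ up to constants, so it is exactly BIC.

For small $\zeta$ and large $n$, we have $|\psi|,|\psi'|\le\varepsilon/10$. Both functions vanish unless $Z^n\in B$, where $U_k\le8$. The slack from Step 3 therefore preserves $0\le x\le1$ and (1). Finally,
$$\mathrm{GFT}/\sqrt n\ge(1-\varepsilon)(\mathrm{OPT}-\varepsilon)-O(\zeta)-o(1).$$
Letting $n\to\infty$, then $\zeta\to0$, then $\varepsilon\to0$ gives $\liminf\mathrm{SB}_n/\sqrt n\ge\mathrm{OPT}$. If the initial solution has $q_1+q_2=0$, every step preserves this identity, and the mechanism is SBB.

**Step 5: The value of (P).** Let $V=Z_{1,0}+Z_{2,0}$, and let $W$ be the sum of the other four coordinates. These are independent, with variances $\sigma^2\rho^2$ and $\sigma^2(1-\rho^2)$.

Every solution has $\mathbf E[xW]=0$, and it has $x=0$ when $V+W<0$. Hence
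$$\mathbf E[x(V+W)]=\mathbf E[x(V-W)]\le\mathbf E\big[(V-W)\mathbf 1[V\ge|W|]\big]=\frac{\sigma\rho^2}{\sqrt{2\pi}}.$$
To get the last equality, standardize $V$ and $W$. The event becomes a wedge of half-angle $\vartheta=\arcsin\rho$. It has probability $\vartheta/\pi$, and the first coordinate integrates over it to $\sin\vartheta/\sqrt{2\pi}$, while the second integrates to $0$. This proves $\gamma\le\rho^2$.

Now suppose the two groups have the same distribution of net types. Put $D_s=Z_{1,s}-Z_{2,s}$, and consider
$$x=\mathbf 1[V\ge|W|],\qquad q_1=-q_2=\frac x2\big(U_1-U_2-(U_1+U_2)\operatorname{sgn}D_-\big).$$
The pointwise constraints hold, and the objective is $\sigma\rho^2/\sqrt{2\pi}$. Regressing each coordinate on $(V,W)$ shows that $\mathbf E[xZ_{k,\pm}]=0$ and $\mathbf E[xZ_{k,0}]>0$.

The differences $D_s$ are independent of the sums $Z_{1,s}+Z_{2,s}$, and the sums determine $x$ and $U_1+U_2$. Also $q_1$ is odd in the vector of differences. It follows that $\mathbf E[q_kZ_{k,s}]=\mathbf E[q_1D_s]/2$ for both $k$.

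For $s=+$, we get $\mathbf E[q_1D_+]=\mathbf E[x]\operatorname{Var}(D_+)/2>0$. For $s=-$, let $d^2=\operatorname{Var}D_-$, so that $d\le\sigma\cos\vartheta$. Then
$$\mathbf E[q_1D_-]=\frac12\Big(\frac\vartheta\pi d^2-\frac{\sigma\rho^2}{\sqrt{2\pi}}\,d\sqrt{\frac2\pi}\Big)\le\frac{d\sigma}{2\pi}\big(\vartheta\cos\vartheta-\sin^2\vartheta\big).$$
This is nonpositive when $\sin\vartheta\tan\vartheta/\vartheta\ge1$. That ratio is increasing in $\vartheta$, and at $\rho^2=3/5$ it exceeds $0.94/0.89$. So the solution is feasible whenever $\rho^2\ge3/5$.

For uniform priors $\phi_{k,0}=\pm1/4$, which gives $\rho^2=(1/16)/(1/12)=3/4$. ∎

### A.5 Proof of Theorem 4.3

Trading at price $1/2$ when everyone agrees is feasible. By full support, it has GFT at least $e^{-O(n)}$. Since $\mathrm{FB}_n\le n$, this proves the lower bound on the ratio.

For the upper bound, let $P$ be the law of the profile. Define $dP_\lambda=e^{\lambda S}dP/M$, where $M=\mathbf Ee^{\lambda S}$. By full support, there is a $\lambda>0$, independent of $n$, under which values and costs have the same mean. Take this mean as the reference price $\tau\in(0,1)$. By the central limit theorem,
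$$\mathrm{FB}_n\ge Me^{-\lambda\sqrt n}P_\lambda[1\le S\le\sqrt n]\ge Me^{-O(\sqrt n)} .$$

Suppose a feasible mechanism has $\mathbf E[x]\ge e^{-\varepsilon n}M$, and let $d\nu=x\,dP/\mathbf E[x]$. Since $x=0$ when $S<0$, we have $d\nu/dP_\lambda\le e^{\varepsilon n}$.

Let $f$ take values in an interval of length $1$. Let $Y$ be the average of $f$ over one group, minus its mean under $P_\lambda$. By Jensen's inequality and Hoeffding's lemma, for every $s>0$,
$$s\,\mathbf E_\nu|Y|\le\ln\mathbf E_\nu e^{s|Y|}\le\varepsilon n+\ln2+\frac{s^2}{8n}.$$
Optimizing over $s$ gives $\mathbf E_\nu|Y|\le\sqrt\varepsilon$ for large $n$.

Applying this to $f(t)=t$ in both groups and using (2), we get $\mathbf E|q_1|\le2\sqrt\varepsilon\,\mathbf E[x]$. Next apply it to the buyers with $f=w_I$, where $I=\{t>\eta\}$, $\eta=(1-\tau)/2$, and $w_I$ is centered under the original prior. Together with Lemma 4.1 and $|W_I|\le n$, this gives
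$$n\,\mathbf E[x]\,\big(\mathbf E_\lambda w_I-\sqrt\varepsilon\big)\le\mathbf E[xW_I]\le\frac{2n\sqrt\varepsilon}\eta\,\mathbf E[x].$$

The number $\mathbf E_\lambda w_I$ does not depend on $n$. It is positive, because $t$ and $e^{\lambda t}$ have positive covariance conditional on $I$. So the last display fails for a sufficiently small fixed $\varepsilon>0$. Hence, for large $n$, every feasible mechanism has $\mathbf E[x]<e^{-\varepsilon n}M$. It follows that $\mathrm{SB}_n\le ne^{-\varepsilon n}M$, and so $\mathrm{SB}_n/\mathrm{FB}_n\le e^{-\varepsilon n+O(\sqrt n)}$. ∎

### A.6 Proof of Theorem 4.4

Write $\delta=\delta_n$, which tends to $0$, and put $z=\delta\sqrt n/\sigma$. Let $\lambda\ge0$ minimize $M=\mathbf Ee^{-\lambda S}$, and put $dP_\lambda=e^{-\lambda S}dP/M$. Then $\mathbf E_\lambda S=0$.

The function $\lambda\mapsto n^{-1}\ln\mathbf Ee^{-\lambda S}$ has first derivative $-\delta$ and second derivative $\sigma^2+o(1)$ at $0$, and its third derivative is bounded. Therefore
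$$\lambda=(1+o(1))\frac{\delta}{\sigma^2},\qquad M=e^{-(1+o(1))z^2/2},\qquad\operatorname{Var}_\lambda S=(1+o(1))\sigma^2n .$$

**(a)** By Berry–Esseen,
$$\beta\le Me^{2\lambda}P_\lambda[|S|\le2]=O(M/\sqrt n).$$
Here $M=o(n^{-1/2})$, so $n\beta\to0$. Since $\delta\sqrt n\to\infty$, Theorem 4.1 applies.

**(b)** Suppose efficient feasible mechanisms exist for infinitely many $n$. Take $\tau=\mu_{F_n}$, and fix $\eta>0$ with $F(\mu_F+\eta)<1$. Let $w$ and $W$ be the statistics of Lemma 4.1 for the buyers, with $I=\{t>\eta\}$. Since $F$ is atomless, $\mathbf E[tw(t)]=\mathbf E[w^2]\to c_0>0$.

By (2), $\|q_1\|_2\le\delta+n^{-1/2}$. So Lemma 4.1 gives
$$\mathbf E[xW]\le\frac{\delta\sqrt n+1}{\eta}=O(\sqrt{\ln n}). \tag{5}$$
Efficiency forces $x=\mathbf 1[S>0]$ almost surely outside $\{S=0\}$. Pass to a subsequence on which $z$ converges in $[0,\infty]$.

If the limit $z_0$ is finite, the bivariate central limit theorem gives
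$$\frac{\mathbf E[xW]}{\sqrt n}\to\frac{c_0}{\sigma\sqrt{2\pi}}\,e^{-z_0^2/2}>0 ,$$
which contradicts (5).

Suppose instead that $z\to\infty$. Then
$$\mathbf E_\lambda W=-(1+o(1))c_0n\lambda=-\Theta(z\sqrt n),\qquad\operatorname{Var}_\lambda W\le n .$$
Let $g=(1-x)e^{\lambda S}$, which lies in $[0,1]$ almost surely. We have $1/\lambda=\Theta(\sqrt n/z)$ and $z=o(\sqrt n)$, so Berry–Esseen gives
$$\mathbf E_\lambda g\ge e^{-1}P_\lambda[-1/\lambda<S<0]=\Omega(1/z).$$

Using $\mathbf EW=0$, Cauchy–Schwarz and $g^2\le g$, we obtain
$$\mathbf E[xW]=-M\,\mathbf E_\lambda[gW]\ge M\Big(|\mathbf E_\lambda W|\,\mathbf E_\lambda g-\sqrt{n\,\mathbf E_\lambda g}\Big).$$
The first term dominates the second, because $z\sqrt{\mathbf E_\lambda g}\to\infty$. Hence $\mathbf E[xW]=\Omega(M\sqrt n)$. Since $z^2\le(1-\varepsilon)^2\ln n$, this is at least a fixed positive power of $n$, again contradicting (5). ∎

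## B Missing Proofs in Section 5

### B.1 Proof of Theorem 5.1

Put $\omega=(m-1)\delta+a$. Constants may depend on $m$ and on the type distribution.

**(a)** Let $x=\mathbf 1[S\ge0]$. Writing $l\in k$ for the members of group $k$, define
$$B_k=(\delta-a)\prod_{l\in k}\frac{t_l-a}{\delta-a}\ge0,\qquad R_k=T_k-B_k .$$
For $l\in k$ we have $\mathbf E[B_k\mid t_l]=t_l-a$, so $\mathbf E[R_k\mid t_l]=\omega$. The $R_k$ are bounded and i.i.d. Let $\bar R$ be their average, and let $\bar R_{-k}$ be the average without group $k$.

The payments $q^0_k=(R_k-\bar R_{-k})/m$ sum to zero. They also give each member a constant interim payment. Let $\mathcal G=\{\bar R\ge\omega/4\}$. On $\mathcal G$ we have $S\ge K\bar R>0$, and for large $K$,
$$T_k-mq_k^0=B_k+\bar R_{-k}\ge\omega/8 .$$

Set $q_k^1=q^0_k$ on $\mathcal G$, and $q_k^1=(xT_k-xS/K)/m$ elsewhere. These payments are bounded, sum to zero, and satisfy participation at every profile. By Hoeffding's inequality, $\mathcal G$ fails with probability $e^{-\Omega(K)}$, even conditional on any one report. Likewise $\beta=e^{-\Omega(K)}$, and (4) holds unchanged.

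For $l\in k$, let $a_l$ be the centered version of $\Gamma_l(t)-\mathbf E[q_k^1\mid t_l=t]$. Then $|a_l|\le e^{-\Omega(K)}$. Let $E_k=\{\bar R_{-k}\ge\omega/2\}$. This event does not depend on group $k$. For large $K$, it is contained in $\mathcal G$ and has probability at least $1/2$. Put
$$\psi_k=\frac{\mathbf 1[E_k]}{\Pr[E_k]}\sum_{l\in k}a_l(t_l),\qquad q_k=q_k^1+\psi_k-\psi_{k-1},$$
with indices taken modulo $K$.

By independence, $\mathbf E[\psi_k\mid t_l]$ equals $a_l(t_l)$ if $l\in k$, and $0$ otherwise. So every agent has $Q=\Gamma_l+\text{const}$, and the mechanism is BIC. The payments still sum to zero. The corrections are exponentially small and vanish outside $\mathcal G$, so the slack $\omega/8$ preserves participation.

**(b)** Take a feasible mechanism. Let $\bar x=\mathbf E[x]$ and
$$e_k=\mathbf E[x\mid\text{types of group }k]-\bar x .$$
The $e_k$ are orthogonal projections of $x-\bar x$ onto mutually orthogonal subspaces. Hence $\sum_k\|e_k\|_2^2\le1$, and so $\sum_k\|e_k\|_2\le\sqrt K$.

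Let $Y_k=xT_k-mq_k\ge0$ be the total utility of group $k$. Fix a member $l\in k$, with interim utility $u(t)=tX(t)-Q(t)$. Then
$$y(t):=\mathbf E[Y_k\mid t_l=t]=m\,u(t)+(m-1)(\delta-t)\bar x+e(t),$$
where $e(t)=\mathbf E[e_k\,(T_k-mt_l)\mid t_l=t]$. We have $\mathbf E|e(t)|\le m\|e_k\|_2$ and $\mathbf E|X(t)-\bar x|\le\|e_k\|_2$.

BIC gives $u(t)\ge u(s)+(t-s)X(s)$ for all $s,t$. Since $y(s)\ge0$, it follows that
$$y(t)\ge(t-s)\bar x-|e(t)|-|e(s)|-m|X(s)-\bar x| .$$

Fix $0<\eta<|\omega|$, and let $h=\Pr[t\le a+\eta]>0$. Average the last inequality over $t$ drawn from the prior and $s$ drawn from the prior conditioned on $s\le a+\eta$. This gives
$$\mathbf E[Y_k]\ge(\delta-a-\eta)\bar x-3m\|e_k\|_2/h .$$

On the other hand, budget balance gives
$$\sum_k\mathbf E[Y_k]\le\mathbf E[xS]\le Km\delta\,\bar x+\sqrt{Km}.$$
Combining the two bounds yields $(|\omega|-\eta)\,\bar x=O(K^{-1/2})$. Finally, $\Pr[S>0]\to1$ because $\delta>0$. ∎
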